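# Which Principal Components to Keep: Minimax Limits of Pretrained Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained representation is chosen before any label is seen, and it limits everything that can be learned afterwards. Recent work computes the downstream error when the representation consists of the leading principal components of spiked Gaussian data and the probe is linear regression. We determine how far this pipeline can be improved. For every representation size, we derive the exact high-dimensional minimax error over all pretrained linear encoders and all downstream learners, with any fixed number of spikes in either stage. An optimal encoder keeps principal components, but not necessarily the leading ones. With one pretraining spike it keeps the two ends of the spectrum, and every split between the ends is approached by some task. With $r$ spikes it needs at most $r+1$ spectral bands, and this is sharp. The loss from keeping the leading components can be nearly total. We construct tasks on which the bottom 1% of the components let a learner explain 99% of the signal variance, while no learner explains more than 1% from the top 99%.

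## 1 Introduction

In two-stage learning, an encoder is fitted to unlabelled data and frozen, and a predictor is then trained on a few encoded examples. A designer with a budget of $m$ features must decide which directions to keep. The usual answer is principal component analysis (PCA).

Njaradi, Dominé, Swanson, Mondelli and Saxe [1] analyse this choice in a model where the pretraining and downstream inputs have different covariance spikes. They keep the top $m$ principal components (PCs), fit least squares or ridge regression, compute the error exactly, and optimise $m$. Their analysis leaves open whether other features, or another way of learning from them, would do better.

There is a good reason to expect that other features would not. The overlap of a bulk PC with a spike increases with its eigenvalue, so PCA retains at least as much of the task as any other linear encoder of its size. However, retaining the task does not make it learnable. The downstream inputs also carry information, and the pretraining spike can mask that information exactly where its overlap is largest. We obtain three results.

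- We compute the minimax generalisation error at every representation size, over all linear encoders and all learners (Theorem 1).
- We describe the optimal encoders. They are unions of spectral bands, and we find the exact number of bands required (Theorem 2).
- We show that PCA can lose an unbounded factor in explained variance in the model of [1]. With more spikes, any prescribed band can be the only useful part of the spectrum (Theorem 3).

## 2 Related work

**Regression on principal components.** Exact risks are known for PCs computed from the labelled sample [2] and from an independent sample [1]. Kim et al. [3] show that tuned principal component regression is within a constant factor of every monotone spectral filter. Lecoiu, Mukherjee and Sur [4] identify the best spectral shrinkage estimator under a spiked covariance. These two comparisons concern restricted classes of estimators built from one labelled sample. Jones-McCormick, Jagannath and Sen [5] prove benefits of PCA pretraining for single-index models. None of these works optimises over encoders of a given size.

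**Information-theoretic limits.** Ridge regression is asymptotically minimax over a sphere for isotropic designs [6]. Exact Bayes errors are known for generalised linear models [7], spiked matrices [8] and semi-supervised Gaussian mixtures [9]. Our fixed-point equation is of the type found in that literature. The additional difficulty is that the labelled data pass through an arbitrary projection, which depends on the pretraining data and need not commute with their covariance.

**Minor components.** Jolliffe [10] observed that a response may depend on low-variance PCs. Our effect is different, because here the task never has more weight on a lower PC than on a higher one in the bulk. Extreme components analysis [11] combines principal and minor components for density modelling. We find the same two-ended shape in a prediction problem.

**Techniques.** We use Gaussian side information to concentrate posterior overlaps [12, 13], the second-order Stein formula [14], concavity of parallel sums [15], and the classical extremal argument for moment problems [16].

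## 3 Setup

Fix an integer $k$, matrices $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)\succeq I$ and $K\succeq I$, a vector $w\in\mathbb R^k$, and $\sigma^2>0$. The unknown parameter is a matrix $V=[v_1,\dots,v_k]\in\mathbb R^{p\times k}$ with orthonormal columns. Set
$$\Sigma_u=I+V(\Lambda-I)V^\top,\qquad \Sigma_l=I+V(K-I)V^\top,\qquad w^\star=Vw .$$
The number of pretraining spikes is $r=\operatorname{rank}(\Lambda-I)$. The model of [1] is the case where $k\le3$ and both $\Lambda-I$ and $K-I$ have rank one.

1. An **encoder** sees a matrix $X_u$ of $n_u$ samples from $\mathcal N(0,\Sigma_u)$. It outputs, by any measurable and possibly randomised rule, an orthogonal projector $P$ of rank $m$.
2. A **learner** sees $X_u$, $P$ and $n_l$ pairs $(Px_i,y_i)$, where $x_i\sim\mathcal N(0,\Sigma_l)$ and $y_i=x_i^\top w^\star+\mathcal N(0,\sigma^2)$. It predicts a fresh label $y$ from $Px$ by any measurable rule.

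Any linear feature map of rank $m$ carries the same information as such a projector. Both stages may know $(\Lambda,K,w,\sigma^2)$, as does the tuning of $m$ in [1]. The generalisation error is $\mathbb E(y-\hat y)^2$. We write $E_p(P)$ for its minimum over learners when $V$ is uniformly distributed. We let $p\to\infty$ with
$$p/n_u\to\gamma_u\in(0,\infty),\qquad p/n_l\to\gamma_l\in(0,\infty),\qquad m/p\to\alpha\in[0,1].$$

Let $S=X_u^\top X_u/n_u$ have eigenvalues $\theta_1\ge\dots\ge\theta_p$ and eigenvectors $u_i$, with a uniformly random basis of its kernel. A **profile** is a measurable function $\pi:[0,1]\to[0,1]$, and its size is $\int\pi$. The profile of an encoder records how much of each PC it keeps:
$$\pi_p(s)=u_i^\top Pu_i\qquad\text{for } s\in\big(\tfrac{i-1}p,\tfrac ip\big].$$
PCA has limiting profile $\mathbf 1_{[0,\alpha]}$. Profiles carry the weak topology given by integration against $L^1$ functions, in which they form a compact metrisable space.

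## 4 Theoretical analysis of optimal two-stage learning

Proofs are given in Appendices A and B.

### 4.1 Asymptotic expressions

Let $\theta(s)$ be the nonincreasing quantile function of the Marchenko–Pastur law with ratio $\gamma_u$. Define
$$d_j(\theta)=1+\frac{(\lambda_j-1)(\lambda_j-\theta)}{\gamma_u\lambda_j},\qquad h_j(s)=\frac1{d_j(\theta(s))},\qquad \Gamma(s)=\operatorname{diag}(h_1(s),\dots,h_k(s)).$$
The nonincreasing function $h_j$ is the density of the squared overlaps of $v_j$ with the bulk PCs [1, 2]. Put $J=K^{-1}-I+ww^\top/\sigma^2$. For $k\times k$ matrices $0\preceq N\preceq I$ and $R\succeq0$, define
$$
\begin{aligned}
\mathcal N_\pi(R)&=\int_0^1\Big[(1-\pi)\,\Gamma+\pi\,(\Gamma^{-1}+R)^{-1}\Big]ds,\\
\varphi(N)&=K-I+(I+JN)^{-1}J,\\
\rho(N)&=\sigma^2+w^\top N\big(I+(K^{-1}-I)N\big)^{-1}w .
\end{aligned}
$$
By Lemma 3, the equation
$$N=\mathcal N_\pi\big(\varphi(N)/\gamma_l\big)\tag{1}$$
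has a least solution $N_\pi$ in the positive semidefinite order. Set $\mathcal E(\pi)=\rho(N_\pi)$.

**Theorem 1 (Asymptotic minimax error).**

*(a) If the profiles of any sequence of encoders converge in law to a possibly random profile $\pi$, then $\liminf E_p(P)\ge\mathbb E\,\mathcal E(\pi)$.*

*(b) Suppose the encoder keeps the PCs in a deterministic index set containing $1,\dots,k$, and $\pi_p\to\pi$. Then $E_p(P)\to\mathcal E(\pi)$, and one learner has error $E_p(P)$ at every $V$.*

*(c) If $m\ge k$ and $m/p\to\alpha$, then*
$$\inf_{\text{encoder, learner}}\ \sup_V\ \mathbb E(y-\hat y)^2\ \longrightarrow\ \mathcal E^\star(\alpha):=\min_{\int\pi=\alpha}\mathcal E(\pi).$$

The matrix $N_\pi$ measures the part of $V$ that is unavailable for prediction. The first term of $\mathcal N_\pi$ is what the encoder discards. The second is what it keeps but the learner cannot estimate, when the labelled sample supplies precision $R=\varphi(N)/\gamma_l$.

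In the model of [1], $\mathcal E^\star(0)$ equals the error that [1] obtains from the leading PC. Their maximally compressed pipeline is therefore optimal for its size. On the other hand, $\mathcal E^\star$ is nonincreasing, so the benefit of compression found there comes from the choice of probe. For example, take $k=1$, $\Lambda=K=5$, $w^2=9$, $\sigma^2=1$, $\gamma_u=1$ and $\gamma_l=2$. The optimal excess error is $45/16\approx2.81$ at $\alpha=0$ and about $1.22$ at $\alpha=1$.

### 4.2 Optimal representation

A learner that is told $V$ has error $\rho(V^\top(I-P)V)$. By Lemma 1, PCA asymptotically minimises this quantity for every task. The picture changes when $V$ must be learned.

**Theorem 2 (Shape of the optimal encoder).** *Let $r\ge1$.*

*(a) At every size, some optimal profile is the indicator of at most $r+1$ intervals.*

*(b) If $r=1$, some optimal profile has the form $\pi_b=\mathbf 1_{[0,b]\cup[1-\alpha+b,\,1]}$ with $0\le b\le\alpha$. If moreover the pretraining spike is an eigenvector of $\Sigma_l$ and is parallel or orthogonal to $w^\star$, then PCA ($b=\alpha$) is optimal.*

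*(c) Let $\gamma_u\le1$ and $0\le s_1<\dots<s_{2r}\le1$. Suppose $\mathcal I=[0,s_1]\cup[s_2,s_3]\cup\dots\cup[s_{2r},1]$ has length $\alpha>0$. For every $\delta>0$ there is an instance with $r$ spikes in each stage in which every optimal profile of size $\alpha$ is within $\delta$ of $\mathbf 1_{\mathcal I}$ in $L^1$.*

For $r=1$, the instances in (c) belong to the model of [1], and the pretraining spike may have any strength $\lambda_1>1$ other than $1+\sqrt{\gamma_u}$. Taking $s_1=0$ gives a task whose best representation consists almost entirely of the lowest-variance PCs.

### 4.3 The cost of keeping the leading components

Define the fraction of signal variance that the best learner explains:
$$\mathcal X(\pi)=1-\frac{\mathcal E(\pi)-\sigma^2}{w^\top Kw}.$$

**Theorem 3 (Separation from PCA).**

*(a) In the model of [1], take $k=2$ and $\Lambda=\operatorname{diag}(\lambda_1,1)$ with $1<\lambda_1<1+\sqrt{\gamma_u}$. Let $K=I+(\gamma_l-1)qq^\top$, with $q=(1,1)/\sqrt2$ and $w=(1,-1)/\sqrt2$. Then $\mathcal X_\infty=\lim_{\gamma_l\to\infty}\mathcal X$ satisfies, as $\alpha\to0$,*
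$$\mathcal X_\infty(\mathbf 1_{[0,\alpha]})=\Theta(\alpha^{7/3}),\qquad \mathcal X_\infty(\pi_{\alpha/2})=\Theta(\alpha).$$

*(b) Let $\gamma_u\le1$, $\sigma^2>0$ and $\delta\in(0,1)$, and let $\mathcal I\subset[0,1]$ have measure in $(0,1)$. There is an instance with finitely many pretraining spikes and two downstream spikes in which*
$$\mathcal X(\mathbf 1_{\mathcal I})\ge1-\delta,\qquad \mathcal X(\pi)\le\delta\quad\text{for every profile $\pi$ that vanishes on }\mathcal I .$$

The example in the abstract is (b) with $\mathcal I=[0.99,1]$.

The mechanism is as follows. The downstream inputs have a strong direction $Vq$, which is orthogonal to the task but can be estimated without labels. At position $s$ of the pretraining spectrum, the coordinates of $Vq$ and $w^\star$ have covariance proportional to $w^\top\Gamma(s)q$. These covariances integrate to zero, but reweighting the coordinates of $Vq$ turns them into information about $w^\star$. In (b) we choose the pretraining spikes so that $w^\top\Gamma(s)q$ is concentrated on $\mathcal I$.

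## 5 Discussion

Theorem 1 gives the limit of every improvement to the pipeline of [1] that uses a linear encoder of the same size. In the aligned single-spike model, all of the available gain lies in the learner. Under covariate shift the encoder matters too, and no fixed ranking of the PCs is right for all tasks.

Our optimal learner is a posterior mean, and we make no claim about its running time. The pretraining spikes in Theorem 3 lie below the threshold at which outlier eigenvalues appear, and the number needed in part (b) depends on $\mathcal I$ and $\delta$. When the two stages share one spike and the task is partly aligned with it, Theorem 2(b) leaves a one-parameter minimisation. We have not determined whether PCA always solves it.

# Appendix

## A Assumptions and proofs

### A.1 Assumptions and standard facts

Throughout this appendix $V$ is uniform. Let $\mathcal F$ be the $\sigma$-field generated by $X_u$, the basis $(u_i)$ and the encoder's randomness. Write $\Pi=I-VV^\top$, $T=\sum_{i\le k}u_iu_i^\top$ and $\operatorname{tr}=p^{-1}\operatorname{Tr}$. The norms $|\cdot|$ and $\|\cdot\|$ are the Euclidean and operator norms.

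A sequence of $p\times p$ matrices $G$ is **admissible** if it is $\mathcal F$-measurable and $\|G\|\le C(1+\|S\|)^C$ for a constant $C$. We set $G(s)=u_i^\top Gu_i$ on $(\frac{i-1}p,\frac ip]$. The relation $\approx$ means that the difference tends to zero in probability. All quantities compared in this way have bounded moments of every order, so $\approx$ is preserved by products and conditional expectations.

We use four standard facts.

**(F1) Spiked spectra** (see [2] and [1, Lemma 3]). The norm $\|S\|$ has bounded moments, $V^\top SV\approx\Lambda$, and $\theta_{\lceil sp\rceil}\approx\theta(s)$ for almost every $s$. By interlacing, $\theta_{k+1}\le\theta_++o(1)$, where $\theta_+=(1+\sqrt{\gamma_u})^2$. Also $\int h_j\le1$, with equality when $\lambda_j\le1+\sqrt{\gamma_u}$. Direct calculation gives
$$d_j(\theta_+)=\frac{(\lambda_j-1-\sqrt{\gamma_u})^2}{\gamma_u\lambda_j}\ge0 .$$

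**(F2) Spherical integration by parts.** If $V$ has density proportional to $e^{\ell}$ and $F(V)\in\mathbb R^p$, with $\ell$ and $F$ smooth, then
$$\mathbb E\operatorname{Tr}(\Pi\nabla_jF)=\mathbb E\,F^\top\big((p-k)v_j-\Pi\nabla_j\ell\big),$$
where $\nabla_j$ differentiates in $v_j$. This is the divergence theorem on the sphere orthogonal to the other columns, whose tangent projector is $\Pi$.

**(F3) Second-order Stein inequality** [14]. For a standard Gaussian vector $\xi$ and a smooth vector field $f$,
$$\mathbb E(\xi^\top f-\operatorname{div}f)^2\le\mathbb E|f|^2+\mathbb E\|\nabla f\|_F^2 .$$

**(F4) Gaussian side information** [13]. Add to any data the observation $Y=\sqrt\tau\,V+Z$, where $Z$ has independent standard Gaussian entries. The posterior covariance $\mathbf C$ of $\operatorname{vec}V$ satisfies $\frac{d}{d\tau}\mathbb E\operatorname{Tr}\mathbf C=-\mathbb E\|\mathbf C\|_F^2$. Hence $\int_0^\infty\mathbb E\|\mathbf C\|_F^2\,d\tau\le k$. The mutual information between $Y$ and $V$ given the data is at most $k\tau/2$.

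Given $\mathcal F$, the log-density of $V$ is $\ell_u=\frac{n_u}2\sum_j(1-\lambda_j^{-1})v_j^\top Sv_j$, up to a constant. Since $\Pi Sv_j\approx(S-\lambda_j)v_j$, we have
$$p^{-1}\big((p-k)v_j-\Pi\nabla_j\ell_u\big)\approx d_j(S)v_j.\tag{2}$$

### A.2 Main ideas of the proofs

We give the learner a small amount of side information. Integration by parts then identifies the posterior covariance with the inverse of an explicit operator. Replacing $P$ by $I$ in that operator gives a lower bound that depends only on the profile, and it loses nothing when $P$ is spanned by PCs. Finally, the chain rule for mutual information removes the side information.

Let $\mathcal D$ consist of $\mathcal F$, $n$ encoded labelled pairs and $Y$. Write $\langle\cdot\rangle$ for the posterior average, and let $V'$ be a posterior sample, independent of $V$ given $\mathcal D$. Put
$$\hat V=\langle V'\rangle,\qquad N=I-\hat V^\top P\hat V,\qquad e(G)=\big\langle(V'-\hat V)^\top G(V'-\hat V)\big\rangle .$$

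**Proposition 1 (Posterior overlap).** *Suppose that $P\succeq T$, $n/p\to a>0$, $\tau/p\to\varepsilon>0$ and $\mathbb E\|\mathbf C\|_F^2\to0$. Every subsequential limit in law $(\pi,N_\infty)$ of $(\pi_p,N)$ satisfies, almost surely,*
$$N_\infty\succeq\mathcal N_\pi\big(a\varphi(N_\infty)+\varepsilon I\big).$$
*Equality holds if $P$ is spanned by PCs.*

### A.3 Proof for the posterior overlap

Let $G$ be admissible.

**Step 1: Overlaps concentrate.** Since $\|\mathbf C\|\approx0$,
$$V^\top GV'\approx V^\top G\hat V\approx\hat V^\top G\hat V,\qquad TV\approx T\hat V .$$
By Lemma 1(ii), $V^\top GV$ is then close to a $\mathcal D$-measurable matrix, so $V^\top GV\approx\langle V'^\top GV'\rangle$. Consequently,
$$(V'-\hat V)^\top GV'\approx e(G),\qquad (V'-\hat V)^\top GV\approx0.\tag{3}$$

**Step 2: An equation for the posterior mean.** Relative to $\mathcal N(0,I_p)\otimes dy$, the density of $(x,y)$ is $L(V^\top x,y)$, where
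$$L(t,y)\propto\exp\Big(-\tfrac12t^\top(K^{-1}-I)t-\frac{(y-w^\top t)^2}{2\sigma^2}\Big).$$
Let $t_i=V^\top x_i$ and $g_i=\nabla_t\log L(t_i,y_i)=wy_i/\sigma^2-Jt_i$. These vectors are jointly Gaussian, with
$$\mathbb E\,t_ig_i^\top=K-I,\qquad \mathbb E\,g_ig_i^\top=K-I+J.\tag{4}$$
Apply (F2), with constant $F$, to the posterior given $\mathcal F$, $Y$ and the *unencoded* pairs. Then take the conditional expectation given $\mathcal D$. By (2),
$$[d_1(S)\hat v_1,\dots,d_k(S)\hat v_k]\approx\mathbb E[W_1+W_2\mid\mathcal D],\tag{5}$$
where $W_1=p^{-1}\Pi\sum_ix_ig_i^\top$ and $W_2=p^{-1}\sqrt\tau\,\Pi Z$.

**Step 3: Gaussian integration by parts.** Let $\bar g_i(V)=\mathbb E[g_i\mid V,\mathcal F,Px_i,y_i]$, and put
$$\hat g_i=\langle\bar g_i(V')\rangle,\qquad \tilde R=\frac1p\sum_i\hat g_ig_i^\top .$$
The vectors $\bar g_i(V')$ have bounded moments, by Jensen's inequality and because $(V',\mathcal D)$ has the law of $(V,\mathcal D)$. We claim that
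$$\hat V^\top GW_1\approx e(GP)\tilde R,\qquad \hat V^\top GW_2\approx\varepsilon\,e(G).\tag{6}$$

Write $x_i=Vt_i+\Pi\xi_i$. Here the $\xi_i$ are standard Gaussian and independent of $V$, $\mathcal F$, $Z$ and all $(t_i,y_i)$, on which we condition. Entry $(j,j')$ of $\hat V^\top GW_1$ equals $\sum_i\xi_i^\top f_i$, with $f_i=p^{-1}g_{ij'}\Pi G^\top\hat v_j$.

The likelihood of the $i$th encoded pair at $V'$ is $\mathbb E_\zeta L(V'^\top(Px_i+(I-P)\zeta),y_i)$, with $\zeta$ standard Gaussian. Its logarithm has $x_i$-gradient $PV'\bar g_i(V')$. Therefore
$$\frac{\partial\hat v_j}{\partial x_i}=\big\langle(v'_j-\hat v_j)(PV'\bar g_i(V'))^\top\big\rangle,\qquad\Big\|\frac{\partial\hat v_j}{\partial x_i}\Big\|_F^2\le\|\mathbf C\|\,\langle|\bar g_i|^2\rangle,$$
where the inequality is Cauchy–Schwarz applied to each column. The right side of (F3) is thus at most
$$\mathbb E\Big[\frac{\|G\|^2}{p^2}\sum_i|g_i|^2\,\Big(1+\|\mathbf C\|\sum_i\langle|\bar g_i|^2\rangle\Big)\Big]\longrightarrow0 .$$
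The divergences, as $(j,j')$ varies, form the matrix
$$\Big\langle(V'-\hat V)^\top G\,\Pi\,PV'\cdot\frac1p\sum_i\bar g_i(V')g_i^\top\Big\rangle .$$
By (3), the first factor is $\approx e(GP)$. This proves the first half of (6).

For the second half, apply (F3) to column $j'$ of $Z$, with $f=p^{-1}\sqrt\tau\,\Pi G^\top\hat v_j$. The Jacobian of $\hat v_j$ is $\sqrt\tau$ times the block $\mathbf C_{jj'}$. The error is at most $\mathbb E[\|G\|^2\tau p^{-2}(1+\tau\|\mathbf C\|_F^2)]\to0$. The divergences form $\frac\tau p\,e(G\Pi)\approx\varepsilon e(G)$.

**Step 4: The precision supplied by the labelled data.** Let $A=V^\top PV$. Given $V$, $\mathcal F$ and $(Px_i,y_i)$, the law of $t_i$ is $\mathcal N(V^\top Px_i,I-A)$ tilted by $L(\cdot,y_i)$. Its mean is therefore $V^\top Px_i+(I-A)\bar g_i$, which gives
$$\big(I+J(I-A)\big)\bar g_i=wy_i/\sigma^2-JV^\top Px_i .$$
Take the posterior average, multiply by $g_i^\top/p$ and sum over $i$. Step 1 and Cauchy–Schwarz allow us to replace $A$ by $\langle A\rangle$. Using $wy_i/\sigma^2=g_i+Jt_i$ and $x_i=Vt_i+\Pi x_i$, we obtain
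$$\big(I+J(I-\langle A\rangle)\big)\tilde R\approx\frac1p\sum_i\big(g_i+J(I-\hat V^\top PV)t_i\big)g_i^\top-J\hat V^\top PW_1 .$$
By (6), the last term is $\approx Je(P)\tilde R$. Also $I-\langle A\rangle+e(P)=N$ and $I-\hat V^\top PV\approx N$. The law of large numbers and (4) now give
$$(I+JN)\tilde R\approx a\big[(I+JN)(K-I)+J\big].$$
The inverse of $I+JN$ is uniformly bounded (Lemma 3). Hence $\tilde R\approx R:=a\varphi(N)$, which is $\mathcal D$-measurable, bounded and positive semidefinite.

**Step 5: The posterior covariance.** Multiply (5) by $\hat V^\top G$ and use (6):
$$\hat v_i^\top G\,d_j(S)\hat v_j\approx\big[e(GP)R+\varepsilon e(G)\big]_{ij}.$$
Lemma 1(i) gives $\langle v_i'^\top G\,d_j(S)v'_j\rangle\approx\delta_{ij}\operatorname{tr}G$. Let $\eta=\operatorname{vec}(V'-\hat V)$, with blocks $\eta_j\in\mathbb R^p$, and define
$$\mathbf H=\bigoplus_jd_j(S)+R\otimes P+\varepsilon I .$$
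Subtracting the two relations yields $\langle\eta_i^\top G(\mathbf H\eta)_j\rangle\approx\delta_{ij}\operatorname{tr}G$. Summing over blocks, we find that
$$\langle\eta^\top\mathbf G\mathbf H\eta\rangle\approx p^{-1}\operatorname{Tr}\mathbf G\tag{7}$$
for every $kp\times kp$ matrix $\mathbf G$ with admissible blocks.

Since $P\succeq T$, the matrix $\mathbf H$ commutes with $I\otimes T$. By (F1), $\mathbf H\succeq\varepsilon/2$ on the range of $I\otimes(I-T)$ for every $R\succeq0$, on an event in $\mathcal F$ whose probability tends to one. We take inverses on this range and set them to zero off this event.

For $z\in\mathbb R^k$, choose $\mathbf G=(zz^\top\otimes(P-T))\mathbf H^{-1}$. For each fixed value of $R$ this matrix has admissible blocks, and it is Lipschitz in $R$ in operator norm. Approximating $R$ by a finite net therefore shows that (7) applies. Since $e(T)\approx0$,
$$z^\top e(P)z\approx p^{-1}\operatorname{Tr}\big[(zz^\top\otimes(P-T))\,\mathbf H^{-1}\big].$$

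Now replace $R\otimes P$ by the larger matrix $R\otimes I$ in $\mathbf H$. This can only decrease the trace, and it leaves the trace unchanged if $P$ is spanned by PCs. After the replacement, the right side equals
$$\frac1p\sum_{i>k}(u_i^\top Pu_i)\,z^\top\big(\operatorname{diag}_j d_j(\theta_i)+R+\varepsilon I\big)^{-1}z\ \approx\int\pi_p\,z^\top(\Gamma^{-1}+R+\varepsilon I)^{-1}z\,ds .$$

**Combining.** We have $N=\langle V'^\top(I-P)V'\rangle+e(P)$. By Lemma 1(ii), the first term is $\approx\int(1-\pi_p)\Gamma$. The map $(\pi,R)\mapsto\mathcal N_\pi(R)$ is jointly continuous, because its integrand is dominated by $\Gamma\in L^1$. Passing to the limit proves the proposition. ∎

### A.4 Proof for the minimax error

**Step 1: Lower bound.** Enlarge the range of $P$ to contain $u_1,\dots,u_k$. This cannot increase the error, and it changes the profile by at most $k/p$ in $L^1$.

Fix $\varepsilon>0$ and take $n=n_l$. By (F4), some $\tau\in[\varepsilon p,\varepsilon p+\sqrt p]$ has $\mathbb E\|\mathbf C\|_F^2\le k/\sqrt p$. Revealing $Y$ cannot increase the error. Proposition 1, Lemma 2(ii) and Lemma 3(i) give
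$$\liminf E_p(P)\ge\mathbb E\,\rho(N_{\pi,\varepsilon}).$$
Letting $\varepsilon\downarrow0$ proves (a).

**Step 2: Removing the side information.** Consider an encoder as in (b). Fix $t\in(0,1)$, take $\delta>0$ small enough for Lemma 3(ii), and put $\varepsilon=\delta^2$. Let $O_i=(Px_i,y_i)$. The chain rule and (F4) give
$$\sum_{n<n_l}\mathrm I(O_{n+1};Y\mid\mathcal F,O_1,\dots,O_n)\le \mathrm I(V;Y\mid\mathcal F)\le k\tau/2 .$$
Average over $n\in[n_l-\delta p,n_l)$ and $\tau\in[\varepsilon p,\varepsilon p+\sqrt p]$. By Markov's inequality, for large $p$ some pair $(n,\tau)$ satisfies both
$$\mathrm I(O_{n+1};Y\mid\mathcal F,O_1,\dots,O_n)\le3k\delta,\qquad\mathbb E\|\mathbf C\|_F^2\le3k/\sqrt p .$$

Treat $O_{n+1}$ as the test pair. By Pinsker's inequality and Lemma 2(i), discarding $Y$ increases the optimal error by at most $\omega(\sqrt{3k\delta/2})$. Restoring the remaining labelled pairs cannot increase it. Along any subsequence on which $n/p$ converges, we apply the equality in Proposition 1, Lemma 2(ii) and Lemma 3(ii). This gives
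$$\limsup E_p(P)\le\rho\big((I+tB_\pi)^{-1}\big)+\omega\big(\sqrt{3k\delta/2}\big),\qquad B_\pi=N_\pi^{-1}-I .$$
Letting $\delta\to0$ and then $t\to1$ matches the lower bound.

The encoder and the Bayes predictor are equivariant under orthogonal maps of $\mathbb R^p$. These maps act transitively on $V$, so the error is the same at every $V$. This proves (b).

**Combining.** The minimum defining $\mathcal E^\star(\alpha)$ exists by compactness and lower semicontinuity. Every sequence of encoders has a subsequence whose profiles converge in law. Worst-case error is at least average error, so (a) gives the lower bound in (c). Every profile of size $\alpha$ is a weak limit of index sets of size $m$ containing $1,\dots,k$, so (b) gives the upper bound. ∎

### A.5 Auxiliary lemmas

**Lemma 1 (Pretraining overlaps).** *For admissible $G$:*

*(i) $v_i^\top G\,d_j(S)v_j\approx\delta_{ij}\operatorname{tr}G$;*

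*(ii) $V^\top GV\approx V^\top TGTV+\int_0^1G(s)\Gamma(s)\,ds$.*

*Proof.* (i) Let $\Delta$ be the left side minus the right side. Apply (F2) given $\mathcal F$, with $F=\Delta\,G^\top v_i$. The gradient of $\Delta$ is bounded by a polynomial in $\|S\|$, so $p^{-1}\operatorname{Tr}(\Pi\nabla_jF)\approx\Delta\,\delta_{ij}\operatorname{tr}G$. Together with (2), this gives $\mathbb E\Delta^2\to0$.

(ii) Fix a small $\delta>0$, and let $T_\delta$ project onto the first $\lceil\delta p\rceil$ PCs. With probability tending to one, $d_j(S)$ is bounded below on the range of $I-T_\delta$. Apply (i) to $G(I-T_\delta)d_j(S)^{-1}$ and to $T_\delta G^\top(I-T_\delta)d_j(S)^{-1}$. The second matrix has trace zero, so
$$V^\top GV\approx V^\top T_\delta GT_\delta V+\int_\delta^1G(s)\Gamma(s)\,ds.\tag{8}$$
It remains to show that $\limsup_p\mathbb E|(T_\delta-T)v_j|^2\to0$ as $\delta\to0$.

If $d_j(\theta_+)>0$, then $d_j(S)$ is bounded below on the range of $I-T$ with probability tending to one. Part (i) with $G=T_\delta-T$ then gives the bound $O(\delta)$. Otherwise $\lambda_j=1+\sqrt{\gamma_u}$ and $\int h_j=1$. In that case (8) with $G=I$ gives $|T_\delta v_j|^2\approx\int_0^\delta h_j$, which tends to zero with $\delta$. ∎

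**Lemma 2 (Prediction error).**

*(i) Consider two joint laws of an observation and $y$, both with $y\sim\mathcal N(0,w^\top Kw+\sigma^2)$, at total variation distance at most $\kappa$. Their minimum mean squared errors differ by at most $\omega(\kappa)$, where $\omega$ does not depend on $p$ and $\omega(\kappa)\to0$ as $\kappa\to0$.*

*(ii) If $\|\mathbf C\|\approx0$, the optimal generalisation error given $\mathcal D$ is $\mathbb E\rho(N)+o(1)$.*

*Proof.* (i) Clipping $y$ to $[-b,b]$ changes each root mean squared error by at most the $L^2$ norm of the part removed. For the clipped label we may also clip the predictors, so the two errors differ by at most $4b^2\kappa$. Take $b=\kappa^{-1/4}$.

(ii) Let $x,\zeta\in\mathbb R^p$ and $\zeta'\in\mathbb R^k$ be independent standard Gaussians. Relative to the law of $Px$ and $dy$, consider the densities
$$p_1=\big\langle\mathbb E_\zeta L(V'^\top(Px+(I-P)\zeta),y)\big\rangle,\qquad p_2=\mathbb E_{\zeta'}L(\hat V^\top Px+N^{1/2}\zeta',y).$$
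The first is the law of the test pair given $\mathcal D$. Under the second, the latent vector $t$ has covariance $N(I+(K^{-1}-I)N)^{-1}$ given $Px$, and $y\mid t\sim\mathcal N(w^\top t,\sigma^2)$. Its optimal error is therefore $\rho(N)$. By (i), it suffices to prove $\|p_1-p_2\|_1\approx0$.

In both formulas the first argument of $L$ is standard Gaussian. Both maps $L\mapsto p_i$ are therefore contractions from $L^1(\mathcal N(0,I_k)\otimes dy)$, and we may replace $L$ by a continuous, compactly supported function. Let $\chi(M)=\int\mathbb E[L(t,y)L(t',y)]\,dy$, where $t,t'$ are jointly Gaussian, standard, and have cross-covariance $M$. The function $\chi$ is continuous and bounded, and
$$\|p_1-p_2\|_2^2=\mathbb E\big[\chi(V^\top PV')-2\chi(V^\top P\hat V)+\chi(\hat V^\top P\hat V)\mid\mathcal D\big]\approx0,$$
because the three arguments agree asymptotically. The support in $y$ is bounded, so convergence in $L^1$ follows. ∎

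**Lemma 3 (The fixed point).**

*(i) On $0\preceq N\preceq I$, the matrix $(I+JN)^{-1}$ is bounded, $\varphi$ is positive semidefinite and decreasing, and $\rho$ is continuous and increasing. For $\varepsilon\ge0$, the map $\Psi(N)=\mathcal N_\pi(\varphi(N)/\gamma_l+\varepsilon I)$ has a least fixed point $N_{\pi,\varepsilon}$, and $N\succeq\Psi(N)$ implies $N\succeq N_{\pi,\varepsilon}$. As $\varepsilon\downarrow0$, $N_{\pi,\varepsilon}\uparrow N_\pi$. The function $\mathcal E$ is nonincreasing and weakly lower semicontinuous.*

*(ii) For $t\in(0,1)$ there is $\delta\in(0,1/\gamma_l)$ such that, for all $a\ge1/\gamma_l-\delta$ and $\varepsilon>0$, every solution of $N=\mathcal N_\pi(a\varphi(N)+\varepsilon I)$ satisfies $N\preceq(I+tB_\pi)^{-1}$.*

*Proof.* (i) The matrix $I+JN$ has the same determinant as $(I-N)+N^{1/2}(I+J)N^{1/2}\succ0$. Its inverse is bounded by compactness. The same holds with $K^{-1}-I$ in place of $J$.

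Put $B=N^{-1}-I$ and $\Omega=(I+J)^{-1}\preceq K$. The Woodbury identity gives
$$\varphi=K-\Omega+(I-\Omega)(B^{-1}+\Omega)^{-1}(I-\Omega),\qquad\rho=\sigma^2+w^\top(B+K^{-1})^{-1}w,\tag{9}$$
with singular cases defined by continuity. This proves the claims about $\varphi$ and $\rho$.

Since $\int\Gamma\preceq I$, the map $\Psi$ is a continuous increasing self-map of $\{0\preceq N\preceq I\}$. Its iterates from $0$ increase to a fixed point, and they stay below every $N$ with $N\succeq\Psi(N)$. This least fixed point decreases in $\varepsilon$ and in $\pi$, because $\Psi$ does. By joint continuity, limits of fixed points as $\varepsilon$ or $\pi$ converges are again fixed points. This gives the remaining claims.

(ii) If $\int\pi=0$, then $\mathcal N_\pi$ is constant and the claim is immediate. Otherwise, define $\mathcal B(R)=\mathcal N_\pi(R)^{-1}-I\succeq0$. Then $\mathcal B$ is increasing and $\mathcal B(R+\varepsilon I)\succ\mathcal B(R)$. It is also concave, because
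$$z^\top\mathcal N_\pi(R)^{-1}z=\min\int\big[(1-\pi)f^\top\Gamma^{-1}f+\pi f'^\top(\Gamma^{-1}+R)f'\big],$$
where the minimum is over pairs of functions with $\int[(1-\pi)f+\pi f']=z$.

Write $\tilde\varphi(B)$ for $\varphi$ as a function of $B$. By (9) and [15] it is increasing and concave. Hence $\Phi_a(B)=\mathcal B(a\tilde\varphi(B))$ satisfies $\Phi_a(cB)\succeq c\,\Phi_a(B)$ for $c\in[0,1]$.

For each positive eigenvalue $x$ of $\Omega^{1/2}B_\pi\Omega^{1/2}$ we have $\frac{tx}{1+tx}>t\frac x{1+x}$. By (9), $\tilde\varphi(tB_\pi)\succeq t(1+\kappa)\tilde\varphi(B_\pi)$ for some $\kappa>0$. Thus $B'=tB_\pi$ satisfies $\Phi_a(B')\succeq B'$ whenever $a(1+\kappa)\ge1/\gamma_l$.

Finally, let $B$ solve $B=\mathcal B(a\tilde\varphi(B)+\varepsilon I)$, and let $c\in[0,1]$ be the largest number with $B\succeq cB'$. Then
$$B\succ\Phi_a(B)\succeq\Phi_a(cB')\succeq cB'.$$
The strict inequality forces $c=1$. ∎

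## B Optimal profiles

Define $F_R=\Gamma-(\Gamma^{-1}+R)^{-1}\succeq0$, so that $\mathcal N_\pi(R)=\int\Gamma-\int\pi F_R$.

### B.1 Number of bands

Fix an optimal profile $\pi$ and put $R=\varphi(N_\pi)/\gamma_l$. By Lemma 3(i), a profile $\pi'$ of the same size is also optimal whenever
$$\int\pi'F_R\succeq\int\pi F_R.\tag{10}$$

**Proof of Theorem 2(a).** As a function of $\theta$, we have $\Gamma^{-1}=D_0-\theta D_1$, where $D_0\succ0$ and $D_1\succeq0$ has rank $r$. Diagonalising $D_1$ simultaneously with $D_0$, and then with $D_0+R$, gives
$$F_R(\theta)=F_0+\sum_{i=1}^d\frac{F_i}{\mu_i-\theta},\qquad d\le2r,\quad\theta_+\le\mu_1<\dots<\mu_d,$$
where $\mu_1$ is the smallest zero of any $d_j$. Since $F_R(\theta)\succeq0$ for all $\theta<\mu_1$, we have $F_1\succeq0$.

Consider the moments of a profile against the $d+1$ integrable functions $1$ and $(\mu_i-\theta(s))^{-1}$. They range over a compact convex set. Starting from the moments of $\pi$, increase the moment for $\mu_1$ as far as possible while fixing the others. A profile $\pi'$ with the resulting moments has the same size and satisfies (10).

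These moments lie on the boundary of the convex set. By the supporting hyperplane theorem, $\pi'$ maximises $\int\pi'\psi(\theta(s))\,ds$ over all profiles, for some nonzero combination $\psi$ of the $d+1$ functions. Thus $\pi'=1$ where $\psi>0$ and $\pi'=0$ where $\psi<0$. The function $\psi$ has at most $2r$ zeros.

If $\gamma_u>1$ and $\psi(0)=0$, rearrange $\pi'$ on the block $\{\theta(s)=0\}$ into an indicator that adds at most one jump. This preserves the moments. In every case $\pi'$ is an indicator with at most $2r$ jumps, so it has at most $r+1$ intervals. ∎

**Proof of Theorem 2(b).** Now $\Gamma=\operatorname{diag}(h,1,\dots,1)$. Among profiles of size $\alpha$, the integral $\int\pi h$ is minimised by $\pi_0$ and maximised by $\pi_\alpha$. Choose $b$ with $\int\pi_bh=\int\pi h$. If $b=0$, then $h$ has the same distribution under both profiles, and (10) is an equality.

Otherwise, fix $z$. The function $f(h)=z^\top F_Rz$ is convex [15]. Let $\ell$ be its chord through $h(b)$ and $h(1-\alpha+b)$, or its tangent if these values coincide. Then $f-\ell\ge0$ where $\pi_b=1$, and $f-\ell\le0$ elsewhere. Hence
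$$\int(\pi_b-\pi)f=\int(\pi_b-\pi)(f-\ell)\ge0,$$
which is (10).

Under the additional hypothesis, $K$ and $J$ are block diagonal with respect to the first coordinate. So are the iterates defining $N_\pi$, and so is $R$. The only entry of $F_R$ that depends on $h$ is then $h^2R_{11}/(1+hR_{11})$. It is nondecreasing, so PCA satisfies (10). ∎

### B.2 Scarce labels and strong downstream spikes

**Lemma 4.** *Let $Q\in\mathbb R^{k\times d}$ have orthonormal columns, and let $K_0\succeq I$ satisfy $K_0Q=Q$. Set $K=K_0+(\gamma_l-1)QQ^\top$. As $\gamma_l\to\infty$, uniformly over profiles of a fixed size $\alpha>0$,*
$$\mathcal E(\pi)\to\mathcal E_\infty(\pi)=\sigma^2+w^\top\big(\bar N_\pi^{-1}-I+K_0^{-1}-QQ^\top\big)^{-1}w,$$
*where*
$$\bar N_\pi=\mathcal N_\pi(QQ^\top)=\int\Gamma-\int\pi\,\Gamma Q(I+Q^\top\Gamma Q)^{-1}Q^\top\Gamma .$$

*Proof.* Since $\Gamma$ is bounded below, there is $c\in(0,1/2)$ with $Q^\top\bar N_\pi Q\preceq(1-2c)I$ for all these profiles. Let
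$$\mathcal S=\{N:\ 0\preceq N\preceq I,\ Q^\top NQ\preceq(1-c)I\}.$$
We have $K^{-1}\to K_0^{-1}-QQ^\top$, whose kernel is the range of $Q$. For $N\in\mathcal S$, the matrix $(I-N)+N^{1/2}(K_0^{-1}-QQ^\top)N^{1/2}$ is positive definite. Indeed, a null vector would be fixed by $N$ and lie in the range of $Q$.

By compactness, the inverses in $\varphi$ and $\rho$ stay bounded on $\mathcal S$. Therefore $\varphi(N)/\gamma_l=QQ^\top+O(1/\gamma_l)$ there. For large $\gamma_l$, the map in (1) sends $\mathcal S$ into itself and uniformly close to $\bar N_\pi$. Since $0\in\mathcal S$, we get $N_\pi\in\mathcal S$ and $N_\pi\to\bar N_\pi$ uniformly. ∎

For $K_0=I$, the Woodbury identity gives
$$\mathcal E_\infty(\pi)-\sigma^2=\max_{c\in\mathbb R^d}\big[(w+Qc)^\top\bar N_\pi(w+Qc)-|c|^2\big].\tag{11}$$

**Proof of Theorem 2(c).** Take $k=2r$, $K_0=I$ and $\lambda_{r+1}=\dots=\lambda_{2r}=1$. Let $Q$ have columns $(e_j+e_{r+j})/\sqrt2$ for $j\le r$. For $z\in\mathbb R^{2r}$,
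$$z^\top F_{QQ^\top}z=\sum_{j\le r}\frac{(z_jh_j+z_{r+j})^2}{h_j+3}=\text{const}+\sum_{j\le r}\Big[\frac{z_j^2}{d_j(\theta)}-\frac{(z_{r+j}-3z_j)^2}{3(1+3d_j(\theta))}\Big].\tag{12}$$

Let $\mu_{2j-1}<\mu_{2j}$ be the zeros of $d_j$ and $1+3d_j$. They tend to infinity as $\lambda_j\downarrow1$. Starting from any $\lambda_1>1$ with $\lambda_1\ne1+\sqrt{\gamma_u}$, we can therefore choose $\lambda_2,\dots,\lambda_r>1$ so that $\theta_+<\mu_1<\dots<\mu_{2r}$. Define
$$\psi(\theta)=\prod_{i=1}^{2r}\frac{\theta-\theta(s_i)}{\theta-\mu_i}=1+\sum_{i=1}^{2r}\frac{a_i}{\mu_i-\theta}.$$
All zeros lie to the left of all poles, so the $a_i$ alternate in sign, with $a_1>0$. These are the signs in (12). We can thus choose $z$ with $z^\top F_{QQ^\top}z=\psi+\text{const}$.

Let $\pi^\circ=\mathbf 1_{\mathcal I}$, $c^\circ=Q^\top\bar N_{\pi^\circ}z$ and $w=z-Qc^\circ$. The first-order condition shows that $c^\circ$ attains the maximum in (11) at $\pi^\circ$. Because $\gamma_u\le1$, the function $\theta(s)$ is strictly decreasing. Hence $\psi(\theta(s))$ is positive on $\mathcal I$ and negative off $\mathcal I$, except at the points $s_i$. For every profile of size $\alpha$,
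$$\mathcal E_\infty(\pi)-\mathcal E_\infty(\pi^\circ)\ge z^\top(\bar N_\pi-\bar N_{\pi^\circ})z=\int(\pi^\circ-\pi)\,\psi=\int|\pi^\circ-\pi|\,|\psi| .$$
The last integral is bounded away from zero when $\|\pi-\pi^\circ\|_1\ge\delta$. By the uniform convergence in Lemma 4, no such profile is optimal once $\gamma_l$ is large. ∎

### B.3 Separation examples

Suppose that every $\lambda_j<1+\sqrt{\gamma_u}$, so that $\Gamma$ is bounded and $\int\Gamma=I$. Let $q$ and $w$ be orthonormal. In Lemma 4, take $Q=q$ and $K_0=I+(\lambda_0-1)ww^\top$ with $\lambda_0\ge1$. Define
$$\vartheta(\pi)=\min_{c\in\mathbb R}\int\pi\,\frac{(w^\top\Gamma q-c\,q^\top\Gamma q)^2}{1+q^\top\Gamma q}\,ds .$$
By (11), $w^\top(\bar N_\pi^{-1}-qq^\top)^{-1}w=1-\vartheta(\pi)$, and in particular $\vartheta<1$. The signal variance is $w^\top Kw=\lambda_0$. The Sherman–Morrison formula then gives
$$\mathcal X_\infty(\pi)=\frac{\lambda_0\vartheta(\pi)}{1+(\lambda_0-1)\vartheta(\pi)}.\tag{13}$$

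**Proof of Theorem 3(a).** Here $\lambda_0=1$, so $\mathcal X_\infty=\vartheta$. Since $\Gamma$ is bounded above and below, $\vartheta(\pi)$ is within constant factors of
$$\min_c\int\pi\,(f-c)^2,\qquad f=\frac{h_1-1}{h_1+1}.$$
The Marchenko–Pastur density has a square-root upper edge, so $f(0)-f(s)\sim Cs^{2/3}$ with $C>0$. On $[0,\alpha]$, the minimum is therefore of order $\alpha\cdot\alpha^{4/3}$. For $\pi_{\alpha/2}$, the function $f$ tends to two different values on the two intervals, so the minimum is of order $\alpha$. ∎

**Proof of Theorem 3(b).** Let $f_0$ equal $+1$ and $-1$ on two halves of $\mathcal I$ of equal measure, and zero elsewhere.

Consider the overlap densities $h$ for spike strengths $\lambda\in[1,1+\sqrt{\gamma_u}/2]$. They have integral one and a common upper bound $H$. Each is proportional to $(1-\kappa\theta(s))^{-1}$, where $\kappa$ ranges over an interval $[0,\kappa_0]$ with $\kappa_0>0$. A function orthogonal to all of them is orthogonal to every power of $\theta(s)$, by expansion in $\kappa$. Since $\theta(s)$ is bounded and strictly decreasing, that function is zero. These densities therefore span a dense subspace of $L^2[0,1]$.

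For any small $\eta>0$, we can thus find finitely many strengths $\lambda_1,\dots,\lambda_k$ and a function $f=\sum_jb_jh_j$ with $\|f-f_0\|_2\le\eta$. The constant function corresponds to $\lambda=1$, and subtracting the mean of $f$ does not increase its distance to $f_0$. We may therefore assume that $\sum_jb_j=\int f=0$.

Set $q=(1,\dots,1)/\sqrt k$ and $w=b/|b|$. These vectors are orthonormal, and $w^\top\Gamma q=\nu f$ with $\nu=(\sqrt k\,|b|)^{-1}$. Taking $c=0$ gives
$$\vartheta(\mathbf 1_{\mathcal I^c})\le\nu^2\eta^2 .$$
Every multiple of the positive function $q^\top\Gamma q$ differs from $f_0$ by at least one on half of $\mathcal I$. Hence
$$\vartheta(\mathbf 1_{\mathcal I})\ge\frac{\nu^2\big(\sqrt{|\mathcal I|/2}-\eta\big)^2}{1+H}.$$

Choose $\eta$ so small that $\vartheta(\mathbf 1_{\mathcal I^c})\le\frac{\delta^2}4\vartheta(\mathbf 1_{\mathcal I})$, and set $\lambda_0=2/(\delta\,\vartheta(\mathbf 1_{\mathcal I}))>1$. By (13),
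$$\mathcal X_\infty(\mathbf 1_{\mathcal I})\ge1-\delta/2,\qquad\mathcal X_\infty(\mathbf 1_{\mathcal I^c})\le\delta/2 .$$
By Lemma 4, a sufficiently large finite $\gamma_l$ gives $\mathcal X(\mathbf 1_{\mathcal I})\ge1-\delta$ and $\mathcal X(\mathbf 1_{\mathcal I^c})\le\delta$. Monotonicity of $\mathcal E$ extends the second bound to every profile that vanishes on $\mathcal I$. ∎
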